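\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}
\newcommand{\finis}{\hfill$\square$\medskip}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\bf A Short Proof of the Maximum Principle\\ for Moving Sets with $\cC^{1,1}$ Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
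\maketitle

\begin{abstract}
This note deals with the optimal control of a contaminated set which spreads with unit speed, in the plane or inside a bounded region with piecewise $\cC^1$ boundary, and can be cleared at a bounded rate. Bressan, Marchini and Staicu proved that an optimal control acts only where an adjoint function attains its maximum, provided that the moving boundary is $\cC^{1,1}$ and its curvature satisfies an integral continuity condition. We give a shorter proof of their theorem. Needle variations are replaced by a variation in one fixed direction, whose admissibility follows from an elementary pointwise inequality. Without the condition on the curvature, the conclusion is shown to hold almost everywhere.
\end{abstract}

\section{Introduction}
\label{s:1}

Suppose that at time $t\in[0,T]$ an invasive population occupies a subset $\Omega(t)$ of an open region $V\subseteq\R^2$. Left alone, its front advances with unit speed. A controller can impose an inward normal velocity $\beta$ by spending an effort $(1+\beta)_+$ per unit length, where $s_+\doteq\max\{s,0\}$. Nothing is spent along the natural barrier $\partial V$, and the {\bf total effort} is limited by a constant $M>0$:
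\begin{equation}\label{budget}
\int_{\partial\Omega(t)\cap V}(1+\beta)_+\,d\cH^1~\le~M.
\end{equation}
Here $\cH^k$ is the Hausdorff measure, while $\cL^k$ will denote the Lebesgue measure. Motions which obey (\ref{budget}) are called admissible.

\begin{itemize}
\item[{\bf (OP)}] {\bf Optimization Problem.} {\it Let $\kappa_1,\kappa_2>0$. Among the admissible motions starting from a prescribed set $\Omega_0\subseteq V$, minimize}
\begin{equation}\label{cost}
J(\Omega)~\doteq~\kappa_1\int_0^T\cL^2\bigl(\Omega(t)\bigr)\,dt+\kappa_2\,\cL^2\bigl(\Omega(T)\bigr).
\end{equation}
\end{itemize}

Models of this kind were derived from reaction-diffusion equations in \cite{BCS1}. Existence of minimizers, and necessary conditions for $\cC^2$ boundaries, were obtained in \cite{BCS2}. For $V=\R^2$ and convex $\Omega_0$, the problem was solved in \cite{BBC}. The boundaries found there need not be $\cC^2$. This led Bressan, Marchini and Staicu to establish a maximum principle for $\cC^{1,1}$ boundaries, with or without geographical constraints \cite[Theorem~6.1]{BMS}.

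Our purpose is to simplify the proof of that theorem. The argument in \cite[Sections~7--8]{BMS}, which is the only one known to us, uses a needle variation with duration $\ve$, width $\ve$ and height $\ve^4$. The perturbed normal vector and normal speed are expanded across these scales. Admissibility is then checked twice, during the needle and after it, with different correction terms.

Two changes make this analysis unnecessary.
\begin{itemize}
\item Effort is transferred between two fixed arcs during a fixed time interval. Only the amplitude of the variation tends to zero, so there are no competing scales and no separate initial phase.
\item For a boundary parameterized by $x(t,\xi)$, we write the effort density as the positive part of $|x_\xi|+\det(x_\xi,x_t)$, and we measure a displacement by the area it removes. The perturbed density is then bounded by a two-line computation in which no perturbed unit normal appears. The efforts added on one arc and withdrawn from the other cancel exactly.
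\end{itemize}
Several ideas are taken from \cite{BMS}: the exchange of effort between two points, the linear equation for the removed area and its adjoint, and the use of a quadratically vanishing cutoff together with a worst-case bound on the curvature over its support.

Sections~\ref{s:2} and~\ref{s:3} recall the setting and state the theorem. Its proof occupies Sections~\ref{s:4} and~\ref{s:5}. Section~\ref{s:6} contains two complements, which that proof does not use. The first shows that the theorem is unchanged if competitors are forbidden to expand faster than with unit speed. The second gives an almost everywhere version, without the continuity assumption on the curvature. A few comments are collected in Section~\ref{s:7}.

Further background can be found in the survey \cite{B}. Its Section~5 states an almost everywhere maximum principle for $\cC^{1,1}$ boundaries in the related problem where the effort is penalized.

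\section{Admissible set motions}
\label{s:2}

We use the formulation of {\bf (OP)} given in \cite[Section~2]{BMS}. A motion is identified with its graph $\Omega\subseteq\,]0,T[\,\times V$, a set of finite volume and finite perimeter. The sets $\Omega(0)$ and $\Omega(T)$ are its traces in $\bfL^1$. Let $\nu=(\nu_0,\nu_1,\nu_2)$ be the inner unit normal on the reduced boundary $\partial^*\Omega$, and put
$$L(\nu)~\doteq~\Bigl(\sqrt{\nu_1^2+\nu_2^2}-\nu_0\Bigr)_+ .$$
Integrating (\ref{budget}) in time leads to

\begin{definition}\label{d:adm}
The motion $\Omega$ is {\bf admissible} if
\begin{equation}\label{adm}
\int_{\partial^*\Omega\,\cap\,(]t_1,t_2[\times V)}L(\nu)\,d\cH^2~\le~M(t_2-t_1)
\qquad\text{whenever}\quad 0\le t_1<t_2\le T.
\end{equation}
\end{definition}

\begin{remark}{\rm
The bound on the effort is the condition verified in the original proof. In the preliminary Definitions~1.1--1.2 of \cite{BMS}, it is expressed through an upper right derivative. Read literally, that version would allow one to set $\Omega(t)=\emptyset$ for all $t\ge T/2$, making the theorem vacuous. It must therefore be understood in integrated form. Those definitions also contain the speed limit
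\begin{equation}\label{speed}
\Omega(t+h)~\subseteq~\bigl\{y\in V\,;~d\bigl(y,\Omega(t)\bigr)\le h\bigr\},\qquad 0\le t<t+h\le T.
\end{equation}
By Proposition~\ref{p:speed}, our results hold whether or not (\ref{speed}) is imposed.}
\end{remark}

\section{The necessary conditions}
\label{s:3}

For plane vectors we write $v^\perp\doteq(-v_2,v_1)$ and $v\times w\doteq\langle v^\perp,w\rangle=\det(v,w)$. The standing assumptions of \cite[Section~6]{BMS} are the following.

\begin{itemize}
\item[{\bf (A1)}] {\it The open set $V$ is the whole plane, or else it is bounded and has piecewise $\cC^1$ boundary.}
\item[{\bf (A2)}] {\it Let $\Xi$ be the unit circle in the first case and $]0,1[$ in the second. The relative boundaries of the sets $\Omega(t)$ are parameterized by a $\cC^1$ map $x:W\doteq[0,T]\times\Xi\to V$ with locally Lipschitz derivatives, such that:
\begin{itemize}
\item[(i)] For $0<t<T$, the map $x(t,\cdot)$ is a bijection onto $\partial\Omega(t)\cap V$.
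\item[(ii)] For $0<t\le T$ one has $x_\xi\ne0$, and $\bfn\doteq x_\xi^\perp/|x_\xi|$ is the inner normal to $\Omega(t)$.
\item[(iii)] One has $x_t=\beta\,\bfn$, with $\beta$ continuous on $W$.
\end{itemize}}
\end{itemize}
The words ``parameterized'' and ``inner normal'' have their usual meaning: for $0<t\le T$ the surface $(t,x(t,\xi))$ is embedded, and near each of its points $\Omega$ occupies precisely the side indicated by $\bfn$. This convention is implicit in \cite{BMS}, where new sets are also defined by displacing boundary arcs.

By {\bf (A2)}, the curvature $\omega\doteq\langle\bfn,x_{\xi\xi}\rangle/|x_\xi|^2$ exists a.e.\ and is bounded on compact subsets of $]0,T]\times\Xi$.

\begin{itemize}
\item[{\bf (A3)}] {\it For every $\xi\in\Xi$, the function $\omega(\cdot,\xi)$ is bounded and measurable, and}
$$\lim_{\delta\to0}\int_0^T\sup_{|\zeta-\xi|<\delta}\bigl|\omega(t,\zeta)-\omega(t,\xi)\bigr|\,dt~=~0.$$
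\end{itemize}

The {\bf adjoint function} $Y(t,\xi)$ is defined by
\begin{equation}\label{adj}
Y_t~=~-\omega Y-\kappa_1,\qquad\qquad Y(T,\xi)~=~\kappa_2.
\end{equation}
Its role is as follows. Removing a thin layer with area $A(t,\xi)\,d\xi$ requires, to first order, the additional effort $(A_t-\omega A)\,d\xi$. Equation (\ref{adj}) is dual to this relation, so $Y$ measures the cost saved per unit of effort.

\begin{theorem}[Bressan, Marchini and Staicu]\label{t:main}
Let $\Omega$ be an optimal solution of {\bf (OP)} satisfying {\bf (A1)--(A3)}. Then at every point $(t,\xi)\in W$ one has
\begin{equation}\label{max}
\beta(t,\xi)>-1\qquad\Longrightarrow\qquad Y(t,\xi)~=~\max_{\zeta\in\Xi}Y(t,\zeta).
\end{equation}
\end{theorem}

\section{Perturbations of the boundary}
\label{s:4}

Let $\Omega$ be admissible and satisfy {\bf (A1)--(A2)}. Fix $0<\tau<T$, let $K\subset\Xi$ be the union of two disjoint compact intervals, and set $Q\doteq[\tau,T]\times K$. Given a Lipschitz function $A:W\to\R$ vanishing outside $Q$, define
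$$N\doteq\frac{x_\xi^\perp}{|x_\xi|^2},\qquad w\doteq AN,\qquad x^\ve\doteq x+\ve w,\qquad
e^\ve\doteq|x^\ve_\xi|+x^\ve_\xi\times x^\ve_t .$$
The field $N$ is Lipschitz near $Q$ and satisfies $x_\xi\times N=1$. We write $e\doteq e^0=(1+\beta)|x_\xi|$.

\begin{lemma}\label{l:var}
For small $\ve>0$, the map $x^\ve$ describes the relative boundary of a motion $\Omega^\ve$ with $\Omega^\ve(0)=\Omega(0)$. Uniformly for $t\in[0,T]$,
\begin{equation}\label{area}
\cL^2\bigl(\Omega^\ve(t)\bigr)~=~\cL^2\bigl(\Omega(t)\bigr)-\ve\int_KA\,d\xi+\cO(\ve^2).
\end{equation}
This motion is admissible provided that
\begin{equation}\label{test}
\int_K(e^\ve)_+\,d\xi~\le~\int_Ke_+\,d\xi\qquad\text{for a.e. }t\in[\tau,T].
\end{equation}
Moreover, a.e.\ on $Q$,
\begin{equation}\label{key}
e^\ve~\le~e+\ve\,(A_t-\omega A)+\ve^2\left(\frac{|w_\xi|^2}{2|x_\xi|}+w_\xi\times w_t\right).
\end{equation}
\end{lemma}

\step{Proof. 1.} Near any point of $Q\times\{0\}$, the map $(t,\xi,r)\mapsto(t,x+rN)$ differs from an invertible affine map by a map with small Lipschitz constant. It is also one-to-one for $r=0$. Hence it yields bi-Lipschitz coordinates on a neighborhood of the compact set $Q\times\{0\}$, in which $\Omega=\{r>0\}$. Let $\Omega^\ve$ be the set $\{r>\ve A\}$ in this neighborhood, and let it agree with $\Omega$ elsewhere. At fixed time the Jacobian is $(x_\xi+rN_\xi)\times N=1+\cO(r)$, which gives (\ref{area}).

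The vector $\bigl(-x^\ve_\xi\times x^\ve_t,\,(x^\ve_\xi)^\perp\bigr)$ is an inner normal to $\Omega^\ve$, and its length is the area element of the surface $(t,x^\ve)$. The value of $L$ on this vector is $(e^\ve)_+$. By the area formula, (\ref{test}) implies that the left side of (\ref{adm}) does not increase.

\step{2.} Differentiating $\langle x_\xi,w\rangle=0$ gives $\langle x_\xi,w_\xi\rangle=-\omega A|x_\xi|$. Therefore
$$|x^\ve_\xi|~\le~\frac{|x_\xi|^2+|x^\ve_\xi|^2}{2|x_\xi|}~=~|x_\xi|-\ve\,\omega A+\ve^2\frac{|w_\xi|^2}{2|x_\xi|}.$$
Since $x_{t\xi}=x_{\xi t}$ a.e.\ and $w$ is parallel to $x_t$, the coefficient of $\ve$ in $x^\ve_\xi\times x^\ve_t$ is
$$x_\xi\times w_t+w_\xi\times x_t~=~(x_\xi\times w)_t+(w\times x_t)_\xi~=~A_t .$$
These two formulas yield (\ref{key}). \finis

\section{Proof of Theorem~\ref{t:main}}
\label{s:5}

\step{1.} Suppose that (\ref{max}) fails. By continuity in time, there are $\xi_1,\xi_2\in\Xi$ and an interval $I=[\tau,\tau']$, with $0<\tau<\tau'<T$, such that
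$$\beta(t,\xi_1)>-1,\qquad Y(t,\xi_1)<Y(t,\xi_2)\qquad\text{for all }t\in I.$$
For small $\delta>0$ the intervals $K_i\doteq[\xi_i-\delta,\xi_i+\delta]\subset\Xi$ are disjoint, and $e$ has a positive minimum on $I\times K_1$. On $[\tau,T]$ consider the bounded functions
$$\omega_1(t)~\doteq~\esssup_{K_1}\omega(t,\cdot)+\delta,\qquad\qquad
\omega_2(t)~\doteq~\essinf_{K_2}\omega(t,\cdot)-\delta,$$
and let $Y_i(t)$ solve (\ref{adj}) with $\omega_i$ in place of $\omega$. By {\bf (A3)}, $\omega_i\to\omega(\cdot,\xi_i)$ in $\bfL^1$ as $\delta\to0$. Hence $Y_i\to Y(\cdot,\xi_i)$ uniformly. We now fix $\delta$, once and for all, so that $Y_1<Y_2$ on $I$.

\step{2.} Let $a_i\ge0$ be the Lipschitz functions which vanish on $[0,\tau]$ and solve
\begin{equation}\label{ode}
\dot a_i~=~\omega_i\,a_i+\one_I\qquad\text{on }[\tau,T].
\end{equation}
We apply Lemma~\ref{l:var} with $K=K_1\cup K_2$ and
$$A(t,\xi)~\doteq~a_2(t)\psi_2^2(\xi)-a_1(t)\psi_1^2(\xi),\qquad\qquad\psi_i(\xi)~\doteq~\bigl(\delta-|\xi-\xi_i|\bigr)_+ .$$
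The choice of $\omega_1,\omega_2$ gives
$$A_t-\omega A~\le~\one_I\,(\psi_2^2-\psi_1^2)-\delta|A|.$$
On $K_i$ we have $w=\pm a_i\psi_i^2N$, so that $|w_\xi|\le Ca_i\psi_i$ and $|w_t|\le C\psi_i$. The last term of (\ref{key}) is thus at most $C'\ve^2a_i\psi_i^2=C'\ve^2|A|$, with $C'$ independent of $\ve$. For $\ve\le\delta/C'$ it follows that
\begin{equation}\label{point}
e^\ve~\le~e_++\ve\,\one_I\,(\psi_2^2-\psi_1^2).
\end{equation}
Since $e$ has a positive minimum on $I\times K_1$, the right side is nonnegative for small $\ve$. It therefore bounds $(e^\ve)_+$ as well. The functions $\psi_1^2$ and $\psi_2^2$ have the same integral $c>0$. Integrating in $\xi$ we obtain (\ref{test}), so $\Omega^\ve$ is admissible.

\step{3.} Equations (\ref{adj}) and (\ref{ode}) imply $\frac{d}{dt}(a_iY_i)=\one_IY_i-\kappa_1a_i$. Hence
$$\kappa_1\int_0^Ta_i\,dt+\kappa_2\,a_i(T)~=~\int_IY_i\,dt.$$
Together with (\ref{area}), this shows that
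$$J(\Omega^\ve)-J(\Omega)~=~-\ve\,c\int_I(Y_2-Y_1)\,dt+\cO(\ve^2)~<~0$$
for small $\ve>0$. Thus $\Omega$ is not optimal, a contradiction. \finis

\section{Two complements}
\label{s:6}

\subsection{The speed limit}

The perturbed motions, here as in \cite{BMS}, may expand with speed slightly larger than one. We now show that this gives them no advantage. Three standard facts on sets of finite perimeter will be used.
\begin{itemize}
\item[(a)] A sequence of sets with uniformly bounded perimeters has a subsequence converging in $\bfL^1_{loc}$ to a set of finite perimeter \cite[Theorem~3.23]{AFP}.
\item[(b)] Along this subsequence, the integral of $L(\nu)$ over the part of the reduced boundary lying in a given open set is lower semicontinuous. This is Reshetnyak's theorem \cite[Theorem~2.38]{AFP}, which applies because $L\ge0$ is convex and positively homogeneous.
\item[(c)] If $R,\Gamma$ have finite perimeter, then $\cH^2$-a.e.\ point of $\partial^*(R\setminus\Gamma)$ lies either in $\partial^*R$, with the same normal, or in $\partial^*\Gamma$, with the opposite normal \cite[Theorem~16.3]{M}.
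\end{itemize}
The compactness step below follows the existence proofs in \cite{BCS2,BMS}.

\begin{proposition}\label{p:speed}
Assume {\bf (A1)}. Every admissible motion $U$ starting from $\Omega_0$ contains, up to a null set, an admissible motion which starts from $\Omega_0$ and satisfies (\ref{speed}). Consequently, a motion which is optimal under the additional constraint (\ref{speed}) is also optimal without it.
\end{proposition}

\step{Proof. 1.} Consider the admissible motions $R\subseteq U$ with $R(0)=\Omega_0$. Every unit vector satisfies $-\nu_0\le L(\nu)$ and $1\le3L(\nu)+2\nu_0$. Since $D_t\one_R=\nu_0\,\cH^2$ on $\partial^*R$, these inequalities give
$$\cL^2\bigl(\Omega_0\setminus R(t)\bigr)\le Mt\quad\text{for a.e. }t,$$
$$\cH^2\bigl(\partial^*R\cap(]0,T[\,\times\R^2)\bigr)~\le~3MT+2\cL^2\bigl(U(T)\bigr)+T\,\cH^1(\partial V).$$
The first bound and the inclusion $R\subseteq U$ preserve the initial condition under $\bfL^1$ limits. As $U$ has finite volume, the second bound and (a)--(b) show that our class contains a set $R$ of least volume. For $t>0$, take as $R(t)$ the set of points of $V$ where the left trace $R(t-)$ has density one.

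\step{2.} Suppose that $d(y,R(t))>r>h>0$, with $t+h\le T$, and consider the cone
$$\Gamma~\doteq~\bigl\{(s,z)\,;~s>t,~~|z-y|<r-(s-t)\bigr\}.$$
On its lateral surface, the normal pointing out of $\Gamma$ satisfies $L=0$. Its base contributes nothing to the effort of $R\setminus\Gamma$, because $R(t)$ does not meet it. By (c), the motion $R\setminus\Gamma$ is admissible, and it still starts from $\Omega_0$. Minimality forces $\cL^3(R\cap\Gamma)=0$, so $y\notin R(t+h)$. This proves (\ref{speed}). The last assertion follows from $J(R)\le J(U)$. \finis

\subsection{Measurable curvature}

Without {\bf (A3)}, the adjoint function is defined only for a.e.\ $\xi$. Call $\xi$ {\bf regular} if, for every $0<\tau<T$, it is a Lebesgue point of the map $\zeta\mapsto\omega(\cdot,\zeta)\in\bfL^1([\tau,T])$. By Lebesgue's theorem for vector-valued functions, a.e.\ $\xi$ is regular.

\begin{proposition}\label{p:ae}
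Let $\Omega$ be an optimal solution of {\bf (OP)} satisfying {\bf (A1)--(A2)}. If $\xi_1,\xi_2$ are regular, $0<t\le T$ and $\beta(t,\xi_1)>-1$, then $Y(t,\xi_2)\le Y(t,\xi_1)$.
\end{proposition}

\step{Proof. 1.} Assuming the contrary, choose $I,K_i,\psi_i$ as in Section~\ref{s:5}, and set
$$b\doteq1+\beta,\qquad m_i\doteq\frac{|x_\xi|\,\psi_i^2}{\int|x_\xi|\,\psi_i^2\,d\xi},\qquad[f]_i\doteq\int f\,m_i\,d\xi.$$
Near $[\tau,T]\times\{\xi_i\}$, the function $b$ is Lipschitz and $\omega$ is bounded. Hence there is a constant $k$, independent of $\delta$ and $t$, such that
\begin{equation}\label{small}
\min_{K_i}|b(t,\cdot)|\le\delta\qquad\Longrightarrow\qquad|b\,\omega|\le k\delta/2\quad\text{a.e.\ on }K_i .
\end{equation}
This time we take $\omega_i\doteq[\omega]_i-(-1)^i(k+1)\delta$. Since $m_i\le C/\delta$ and $\xi_i$ is regular, $\omega_i\to\omega(\cdot,\xi_i)$ in $\bfL^1([\tau,T])$. We can again fix $\delta$ so that $Y_1<Y_2$ on $I$.

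\step{2.} Define $a_i$ by (\ref{ode}) and let $A\doteq a_2m_2-a_1m_1$. From $\partial_t|x_\xi|=-\beta\omega|x_\xi|$ we get $\partial_tm_i=([\beta\omega]_i-\beta\omega)m_i$. Thus, on $K_i$,
$$A_t-\omega A~=~(-1)^i\one_I\,m_i+q-(k+1)\delta|A|,\qquad q\doteq\bigl([b\omega]_i-b\omega\bigr)A,$$
where $\int_{K_i}q\,d\xi=0$. As before, the last term in (\ref{key}) is at most $C'\ve^2|A|$. For small $\ve$ we obtain
\begin{equation}\label{point2}
e^\ve~\le~e+\ve\Bigl((-1)^i\one_I\,m_i+q-k\delta|A|\Bigr).
\end{equation}
We claim that, for all small $\ve$ and a.e.\ $t\in[\tau,T]$,
\begin{equation}\label{each}
\int_{K_i}(e^\ve)_+\,d\xi~\le~\int_{K_i}e_+\,d\xi+(-1)^i\ve\,\one_I(t).
\end{equation}
There are three cases. In each of them, the required smallness of $\ve$ is independent of $t$.
\begin{itemize}
\item If $|b(t,\cdot)|\le\delta$ somewhere on $K_i$, then $q\le k\delta|A|$ by (\ref{small}), and we argue as after (\ref{point}).
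\item If $b(t,\cdot)>\delta$ on $K_i$, the right side of (\ref{point2}) is positive. Integrating it gives (\ref{each}).
\item If $b(t,\cdot)<-\delta$ on $K_i$, the right side of (\ref{point2}) is negative, so the left side of (\ref{each}) vanishes. The right side of (\ref{each}) is nonnegative, since this case cannot occur with $i=1$ and $t\in I$.
\end{itemize}
Summing (\ref{each}) over $i$ yields (\ref{test}). Step~3 of Section~\ref{s:5}, with $c=1$, now contradicts optimality. \finis

\section{Concluding remarks}
\label{s:7}

The perturbations in Section~\ref{s:5} move only two compact arcs inside $V$. For this reason the same proof covers the cases with and without geographical constraints, and it needs no uniform regularity of the front near $\partial V$. The interior regularity {\bf (A2)} remains a hypothesis, as in \cite{BMS}. We have not addressed the question of when an optimal motion has this regularity.

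\end{document}
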